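\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{The Embedding Problem for\\ Time-Inhomogeneous Markov Chains is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time Markov chains are often observed only through their transition matrix over one period. The embedding problem of Goodman and Johansen asks which stochastic matrices arise in this way when the rates may vary with time. It dates from the early 1970s, and has been solved only for two and three states. In this paper, we use stochastic factorizations, phrased as random walks on hypergraphs with edge-dependent vertex weights, to show that the general problem has no efficiently checkable answer unless $\mathrm{P}=\mathrm{NP}$. For an absolute constant $c>0$, it is NP-hard to distinguish embeddable $n\times n$ matrices from matrices at average total variation distance at least $c$ from every embeddable one, even if $cn$ hidden states are allowed. With an error tolerance the problem is also in NP, and so it is NP-complete. Finally, we show that exact membership in the closure of the embeddable matrices is hard for the existential theory of the reals.
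\end{abstract}

\section{Introduction}

Continuous-time Markov chains are a standard model in the social and natural sciences. They describe movement between occupations \cite{singer}, changes in credit ratings \cite{israel}, substitutions in DNA \cite{baake}, and the operation of small physical devices \cite{okw}. In these applications one usually sees, or specifies, only a stochastic matrix $P$ that relates the states at two times. The \emph{embedding problem} asks whether some continuous-time chain produces $P$.

The problem has two classical forms. In the homogeneous form \cite{elfving,kingman} the rates are constant, and the question is whether $P=e^Q$ for a rate matrix $Q$. Cubitt, Eisert and Wolf \cite{cew} proved that this is NP-hard, by encoding a satisfiability problem in the choice of a branch of $\log P$. Bausch and Cubitt \cite{bausch} proved a similar result for stochastic square roots. In the inhomogeneous form, due to Goodman \cite{goodman} and Johansen \cite{johansen}, the rates are arbitrary functions of time. This is the relevant form whenever the environment changes or the system is controlled.

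Much less is known about the inhomogeneous form. Goodman showed that $\prod_i P(i,i)\ge\det P>0$ is necessary, and for two states this is sufficient. The three-state case was analyzed by Johansen and Ramsey \cite{jr} and by Frydman \cite{frydman}, and Robert \cite{robert} recently showed that seven elementary factors always suffice there. Frydman and Singer \cite{fs} treated chains with birth-and-death rates. For a general number of states, finding a characterization is a long-standing open problem; see \cite{baake} and \cite[Section~II.A]{kl}. The hardness result of \cite{cew} does not apply, since a matrix with no suitable logarithm may still be a product of many exponentials. To our knowledge, no hardness result was known for the inhomogeneous problem.

In this paper, we show that the inhomogeneous embedding problem is NP-hard. This rules out an efficient criterion, in the same sense as \cite{cew} does for the homogeneous problem. The hardness holds for matrices with positive entries and positive determinant. It persists when we tolerate an error that does not shrink with the number of states, and when the chain may use a linear number of hidden states. We also prove a matching upper bound for the problem with a tolerance, and a stronger lower bound for the exact problem on the closure.

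The difficulty is that a proof of non-embeddability must exclude every schedule of rates. Our terminology follows the work of Chitra and Raphael \cite{cr} on hypergraphs with \emph{edge-dependent vertex weights}. They factor a transition matrix through a set of hyperedges, each of which carries its own distribution on the vertices. They then prove that certain chains are not walks on any hypergraph of a given kind, by using the transition probabilities to constrain the hyperedges. Constraints of a similar kind hold at every instant of an embedding. Cutting a chain on $N$ states at an intermediate time writes its transition matrix as a walk on a hypergraph with $N$ hyperedges. As the cut moves, the hypergraph changes while its walk stays the same. We construct a matrix that at some instant occupies a large and known number of hyperedges. At that instant, the rest of the chain must fit into the hyperedges that remain. This turns embeddability into a question about nonnegative rank.

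Several ingredients have precedents. Owen, Kolchinsky and Wolpert \cite{okw} used a nonnegative factorization to route probability through spare states, and we use their construction in the easy direction of our reduction. Mond, Smith and van Straten \cite{mond} studied the connectivity of spaces of stochastic factorizations. Our counting argument resembles the usual proof that expanders have large pathwidth. Vavasis \cite{vavasis} and Shitov \cite{shitov} proved that computing nonnegative rank is hard.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:reduction} relates embeddability to nonnegative rank. Section~\ref{sec:tools} gives two further tools: a gap version of the hardness of nonnegative rank, and a way to pass from singular limits to chains with finite rates. Section~\ref{sec:main} contains the main results. The proofs are in the appendices.

\section{Markov Chains, Embeddings, and Hypergraphs}
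\label{sec:notation}

Stochastic matrices have row sums $1$. We write $\|X\|$ for the largest $\ell_1$ norm of a row of $X$, and $\|X\|_2$ for the spectral norm. Distances between probability vectors are in total variation, $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$, and vectors are extended by zeros when needed. The uniform distribution on a set $S$ is $u_S$. The $m\times m$ matrix with all entries $1/m$ is $J_m$, and $\oplus$ denotes a block-diagonal sum.

A \emph{rate matrix} has nonnegative off-diagonal entries and row sums $0$. An integrable family $Q(t)$, $0\le t\le1$, of rate matrices defines stochastic matrices $T(s,t)$ by
\[
\partial_tT(s,t)=T(s,t)Q(t),\qquad T(s,s)=I.
\]

\begin{defn}
A stochastic matrix is \emph{embeddable} if it equals $T(0,1)$ for some such family. It is \emph{limit-embeddable} if it is a limit of embeddable matrices.
\end{defn}

The first notion is the classical one, and the second is the one used in physics \cite{okw,kl}. Both classes are closed under products. If $P$ is $n\times n$ and $M$ is $(n+m)\times(n+m)$, we call the last $m$ states of $M$ \emph{hidden}, and we set
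\[
\dist(P,M)=\frac1n\sum_{i=1}^n\|P(i,\cdot)-M(i,\cdot)\|_{\TV}.
\]

For states $x\ne y$ and $\theta\in[0,1]$, the \emph{pour} $I+\theta\,\mathbf e_x(\mathbf e_y-\mathbf e_x)^T$ moves a fraction $\theta$ of the mass at $x$ to $y$. A pour with $\theta<1$ is the exponential of a rate matrix, and is called a \emph{Poisson matrix}. The following is a quantitative form of the classical chattering principle \cite{johansen}.

\begin{lem}
\label{lem:chatter}
Let $P$ be an embeddable $n\times n$ matrix, and let $\Theta=\log(1/\det P)$. For every positive integer $L\ge2\Theta$, there is a product $M$ of at most $Ln^2$ Poisson matrices with $\|M-P\|\le8\Theta^2/L$.
\end{lem}

We use a directed version of the hypergraph walk of \cite{cr}; for walks on directed hypergraphs see also \cite{ducournau}.

\begin{defn}
A \emph{hypergraph with edge-dependent vertex weights} on a finite set $\Omega$ is a finite set of hyperedges. Each hyperedge $e$ has a probability vector $\gamma_e$ on $\Omega$, its \emph{vertex weights}, and entry weights $\alpha_e(i)\ge0$, where $\sum_e\alpha_e(i)=1$ for every $i\in\Omega$. The \emph{random walk} on the hypergraph has transition matrix
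\[
M(i,j)=\sum_e\alpha_e(i)\,\gamma_e(j).
\]
\end{defn}

In \cite{cr}, $\alpha_e(i)$ is proportional to the weight of $e$ among the hyperedges that contain $i$. The least number of hyperedges needed to represent a stochastic matrix $F$ in our sense is its \emph{nonnegative rank} $\rank_+F$. Equivalently, $\rank_+F$ is the least number of probability vectors whose convex hull contains every row of $F$.

\section{Embeddings as Sequences of Hypergraphs}
\label{sec:reduction}

Let $M=T_1\cdots T_L$ be a product of pours on $N$ states. For $0\le t\le L$, define a hypergraph $\mathcal H_t$ with one hyperedge for each state $e$, and with weights
\begin{equation}
\label{eq:cut}
\alpha_e(i)=(T_1\cdots T_t)(i,e),\qquad \gamma_e(j)=(T_{t+1}\cdots T_L)(e,j).
\end{equation}
The random walk on every $\mathcal H_t$ is $M$. The vertex weights of $\mathcal H_0$ are the rows of $M$, and those of $\mathcal H_L$ are the point masses. From $\mathcal H_{t-1}$ to $\mathcal H_t$, at most one hyperedge changes its vertex weights, because $T_t$ differs from the identity in at most one row.

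For the following matrices, this passage from rows to point masses needs about twice as many hyperedges in the middle as at either end.

\begin{defn}
Let $d\ge2$ and $1\le s\le k$. A \emph{$(k,d,s)$-barrier} is a stochastic matrix $B$ on a set $U$ of $k$ states, with rows $u_{S_i}$ for $i\in U$, such that:
\begin{enumerate}
\item $|S_i|=d$ for all $i$, and $|S_i\cap S_{i'}|\le1$ for all $i\ne i'$;
\item every set of $s$ states is disjoint from fewer than $s$ of the sets $S_i$.
\end{enumerate}
\end{defn}

Projective planes and Ramanujan graphs give barriers with $s$ much smaller than $k$ (Lemma~\ref{lem:barriers}). Our first theorem places an arbitrary matrix $F$ next to a barrier and a block of spare states.

\begin{theorem}
\label{thm:reduction}
Let $B$ and $F$ be stochastic matrices of sizes $k\times k$ and $a\times a$, with $a\le k$. Let $r\ge1$ and $n=2k+r+1$, and define the $n\times n$ matrix
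\begin{equation}
\label{eq:P}
P=B\oplus F\oplus J_{k+r+1-a}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\rank_+F\le r$, then $P=P_1P_2=P_1DP_2$, where $P_1$ and $P_2$ are products of $O(n^2)$ pours and $D=I_{k+r}\oplus J_{k+1}$ after reordering the states.
\item[(b)] Suppose that $B$ is a $(k,d,s)$-barrier and $0<\epsilon\le1/(16d^2)$. Let $M$ be a limit-embeddable matrix on $n+m$ states with $\|M(i,\cdot)-P(i,\cdot)\|_{\TV}<\epsilon$ for all but at most $b$ of the states $i\le n$. Then there is a set of at most
\[
r+2s+1+m+b
\]
probability vectors whose convex hull is within $(4d+1)\epsilon$ of all but at most $b$ rows of $F$.
\end{enumerate}
\end{theorem}

Informally, the chain has ample room to compress $F$ before it crosses the barrier, and to expand $F$ afterwards. During the crossing, only about $r$ states are left to hold $F$.

\section{Nonnegative Rank and Singular Limits}
\label{sec:tools}

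\subsection{Nonnegative Rank}

We need hard instances of nonnegative rank with two properties. In the positive case, the nonnegative rank should equal the rank, as in \cite{vavasis}. In the negative case, it should remain much larger after a perturbation of constant size. A \emph{3CNF-5 formula} is a formula in conjunctive normal form in which every clause has three distinct variables and every variable occurs in five clauses.

\begin{theorem}
\label{thm:nmf}
Let $\varphi$ be a 3CNF-5 formula with $\nu$ variables and $\mu$ clauses, and let $a=4(\nu+\mu)$ and $r=3(\nu+\mu)$. One can construct in polynomial time an $a\times a$ stochastic matrix $F$ with the following properties.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then $\rank F=r$ and $F=F_1F_2$, where $F_1$ and $F_2$ are stochastic matrices of sizes $a\times r$ and $r\times a$ whose entries are fractions with denominators at most $20$.
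\item[(b)] If the convex hull of $r'$ probability vectors is within $1/6400$ of all but at most $b$ rows of $F$, then some assignment violates at most $81(r'-r+4b)$ clauses. These vectors may be supported on a larger state space.
\end{enumerate}
\end{theorem}

The gadgets in the proof are in the spirit of the reductions in \cite{jiang,shitov2}.

\subsection{Singular Limits}

The matrix \eqref{eq:P} is singular, so it is at best limit-embeddable. There are then embeddable matrices close to it, but the obvious ones depend on the factorization of $F$, which a reduction cannot compute. The next theorem shows that, after a slight smoothing, \emph{every} sufficiently close matrix with positive determinant is embeddable.

\begin{theorem}
\label{thm:desing}
Fix $\eta\in(0,1/8]$. There is a polynomial $p$ with the following property. Let $P=P_1DP_2$ be an $n\times n$ matrix such that:
\begin{itemize}
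\item $P_1$ and $P_2$ are products of pours with rational parameters, and $\ell\ge n$ bounds the number of bits needed to list these pours;
\item $D=I_{n-m}\oplus J_m$ for some $m\ge2$, after reordering the states;
\item $\rank P=\rank D$.
\end{itemize}
Let $E=(1-\eta)I+\eta J_n$. Then $EP'E$ is embeddable for every stochastic matrix $P'$ with $\det P'>0$ and $\|P'-P\|\le2^{-p(\ell)}$.
\end{theorem}

The rank hypothesis here is the reason for requiring $\rank F=r$ in Theorem~\ref{thm:nmf}(a).

\section{Complexity of the Embedding Problem}
\label{sec:main}

We combine the three theorems above with the PCP theorem to obtain our main result.

\begin{theorem}[Hardness of embedding]
\label{thm:main}
There is a constant $c>0$ for which the following problem is NP-hard. Given an $n\times n$ stochastic matrix $P$ with positive rational entries and positive determinant, distinguish between these two cases.
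\begin{itemize}
\item \textup{Yes:} $P$ is embeddable.
\item \textup{No:} $\dist(P,M)\ge c$ for every limit-embeddable matrix $M$ with at most $cn$ hidden states.
\end{itemize}
\end{theorem}

In particular, deciding embeddability and deciding limit-embeddability are both NP-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, non-embeddability does not have certificates of polynomial length that can be checked in polynomial time. So no system of efficiently checkable obstructions, such as Goodman's inequality, can be complete.

The theorem also applies to the \emph{space cost} of $P$, the least $m$ for which $P$ is the upper-left block of a limit-embeddable matrix with $m$ hidden states \cite{okw,kl}. The space cost always lies between $0$ and $n-1$ \cite[Theorem~8]{okw}. By Theorem~\ref{thm:main}, it is NP-hard to tell whether it is $0$ or larger than $cn$.

Once an error is tolerated, NP is the exact level of difficulty.

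\begin{theorem}
\label{thm:np}
Given a rational stochastic matrix $P$ and a positive integer $K$ in unary, consider the promise problem of deciding whether $P$ is embeddable or has $\dist(P,M)\ge1/K$ for every embeddable $M$ of the same size. This problem is NP-complete, and remains so for every fixed $K\ge1/c$.
\end{theorem}

With no tolerance, we obtain a stronger lower bound. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals.

\begin{theorem}
\label{thm:etr}
Deciding whether a rational stochastic matrix is limit-embeddable is $\exists\mathbb R$-hard.
\end{theorem}

Thus exact limit-embeddability is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

\section{Conclusion}

We have viewed a time-inhomogeneous Markov chain as a sequence of hypergraphs with edge-dependent vertex weights that all have the same random walk. Counting hyperedges along this sequence shows that the embedding problem contains the nonnegative rank problem. As a result, embeddability is NP-hard to decide, even up to a constant error.

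Several questions remain. We have not proved an upper bound for the exact problems, and our $\exists\mathbb R$-hardness proof covers only the closure of the embeddable matrices. The constant $c$ in Theorem~\ref{thm:main} is very small, and it would be useful to know how large an error makes the problem tractable. Our construction also allows jumps between any two states. Rates supported on a path lead to total positivity \cite{fs}, and one may ask for which graphs of allowed jumps the problem stays easy.

\appendix

\section{Proof of Lemma \ref{lem:chatter}}

\begin{proof}
By Liouville's formula, $\Theta=-\int_0^1\tr Q(t)\,dt$. Divide $[0,1]$ into $L$ intervals, on each of which $-\tr Q$ has integral $h=\Theta/L\le1/2$. Fix one interval. Let $T$ be its transition matrix, and let $\bar Q$ be the integral of $Q$ over it. Since $\|Q(t)\|\le-2\tr Q(t)$, the Peano--Baker series gives
\[
\|T-I-\bar Q\|\le e^{2h}-1-2h\le4h^2.
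\]
Let $T'$ be the product, in any order, of the Poisson matrices $I+\bar Q(x,y)\,\mathbf e_x(\mathbf e_y-\mathbf e_x)^T$ over all $x\ne y$. The distances of these factors from $I$ sum to $2h$, so expanding the product gives $\|T'-I-\bar Q\|\le4h^2$ as well. Stochastic matrices have norm $1$, so the errors on the $L$ intervals add up to at most $8Lh^2=8\Theta^2/L$.
\end{proof}

\section{Proof of Theorem \ref{thm:reduction}}

We begin with a definition and a lemma that are also used in Appendix~\ref{app:nmf}.

\begin{defn}
Fix $\kappa\in(0,1/4]$. The \emph{core} of a hyperedge $e$ is the set $\{j:\gamma_e(j)\ge\kappa\}$. We say that $e$ \emph{fits} a set $S$ if $\gamma_e$ has mass less than $\kappa$ outside $S$.
\end{defn}

If $e$ fits $S$, then its core is contained in $S$. We will also use the following fact: deleting terms of total weight $w<1$ from a mixture of probability vectors, and renormalizing, moves the mixture by at most $w$.

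\begin{lem}
\label{lem:cover}
Let $1\le|S|\le1/(4\kappa)$, and suppose that $u_S$ is within $\kappa^2$ of a convex combination $\sum_e\alpha_e\gamma_e$. Then:
\begin{enumerate}
\item[(i)] $u_S$ is within $2\kappa$ of a convex combination of those $\gamma_e$ for which $e$ fits $S$;
\item[(ii)] every $j\in S$ is in the core of a hyperedge that fits $S$.
\end{enumerate}
\end{lem}

\begin{proof}
The combination has mass at most $\kappa^2$ outside $S$, so the hyperedges that do not fit $S$ have total weight at most $\kappa$. Deleting them gives (i), since $\kappa+\kappa^2\le2\kappa$. The new combination gives each $j\in S$ mass at least $4\kappa-2\kappa>\kappa$. Hence one of its terms does too, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Let $U$, $V$ and $Z$ be the state sets of the three blocks in \eqref{eq:P}.

\emph{Part (a).} To \emph{send} a state $x$ to a distribution $\pi$ is to apply the matrix whose row $x$ is $\pi$ and whose other rows are those of $I$. This matrix is a product of fewer than $n$ pours. Indeed, list the states $y_1,y_2,\dots$ other than $x$ in the support of $\pi$, and pour from $x$ to $y_l$ with parameter $\pi(y_l)/(1-\sum_{l'<l}\pi(y_{l'}))$, for $l=1,2,\dots$ in turn.

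Write $F=F_1F_2$, with stochastic factors of sizes $a\times r$ and $r\times a$. Since $|Z|\ge r+1$, we can choose a set $Z_1\subset Z$ of $r$ states and a state $o\in Z\setminus Z_1$. Let $K=V\cup(Z\setminus Z_1)$, so that $|K|=k+1$. Let $D$ act as $J_{k+1}$ on $K$ and as the identity elsewhere. The matrix $P_1$ consists of two steps.
\begin{enumerate}
\item Send every state of $Z$ to $o$.
\item Send every $i\in V$ to $F_1(i,\cdot)$, viewed as a distribution on $Z_1$.
\end{enumerate}
The matrix $P_2$ consists of five more.
\begin{enumerate}
\setcounter{enumi}{2}
\item Send every state of $K$ to $o$.
\item Send the states of $U$ to those of $K\setminus\{o\}$ along a bijection.
\item Send the image of each $i\in U$ to the distribution $B(i,\cdot)$ on $U$.
\item Send each $e\in Z_1$ to the distribution $F_2(e,\cdot)$ on $V$.
\item Send $o$ to $u_Z$.
\end{enumerate}
A walker that starts at $i\in U$ moves in steps 4 and 5, and ends with law $B(i,\cdot)$. One that starts at $i\in V$ moves in steps 2 and 6, and ends with law $F(i,\cdot)$. One that starts in $Z$ waits at $o$ and ends with law $u_Z$. Hence $P=P_1P_2$. Step 3 erases the effect of $D$, so $DP_2=P_2$ and $P=P_1DP_2$.

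\emph{Part (b).} Call a state $i\le n$ \emph{good} if $\|M(i,\cdot)-P(i,\cdot)\|_{\TV}<\epsilon$. These inequalities are strict, so by Lemma~\ref{lem:chatter} we may assume that $M=T_1\cdots T_L$ is a product of pours. Let $\kappa=1/(4d)$, so that $\epsilon\le\kappa^2$. We claim that one of the hypergraphs $\mathcal H_t$ in \eqref{eq:cut} has at least $2(k-s)-b$ hyperedges whose cores are nonempty subsets of $U$.

Let $\sigma_t$ be the number of $j\in U$ for which $\{j\}$ is the core of a hyperedge of $\mathcal H_t$. Then $\sigma_L=k$ and $|\sigma_t-\sigma_{t-1}|\le1$. Let $t$ be the first index with $\sigma_t\ge k-s$. It suffices to find $k-s-b$ hyperedges of $\mathcal H_t$ whose cores lie in $U$ and have at least two elements.

If $t=0$, then for each good $i\in U$ the hyperedge $i$ has vertex weights $M(i,\cdot)$, and so has core $S_i$. This gives at least $k-b$ such hyperedges.

If $t>0$, then $\sigma_t=k-s$. Let $U'$ be the set of the $s$ states of $U$ not counted by $\sigma_t$. More than $k-s$ of the sets $S_i$ meet $U'$, and at least $k-s-b$ of these have $i$ good. For each such $i$, Lemma~\ref{lem:cover}(ii) gives a hyperedge whose core lies in $S_i$ and contains a state of $U'$. By the definition of $U'$, this core has at least two elements. Two different sets $S_i$ share at most one element, so these hyperedges are distinct. The claim follows.

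Each hyperedge in the claim has $\gamma_e(U)\ge\kappa$. If $i\in V$ is good, then $M(i,\cdot)$ has mass less than $\epsilon$ on $U$. So the weights $\alpha_e(i)$ of these hyperedges sum to less than $\epsilon/\kappa=4d\epsilon<1$. Deleting them shows that $F(i,\cdot)$ is within $(4d+1)\epsilon$ of the convex hull of the vertex weights of the other hyperedges. The number of other hyperedges is at most
\[
n+m-2(k-s)+b=r+2s+1+m+b.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:nmf}}
\label{app:nmf}

We first define $F$. It has four columns $p_v,q_v,v^0,v^1$ for each variable $v$, and four columns $x_f,y_f,z_f,w_f$ for each clause $f$. For $t\in\{0,1\}$, let
\[
X_v=\{x_f: v\text{ occurs in }f\},\qquad H_v^t=\{q_v,v^t\}\cup X_v.
\]
For a clause $f$, take the union of the three sets $H_v^t$ for which setting $v=t$ makes a literal of $f$ true. Remove $x_f$ from this union, and call the result $N_f$. Then $|N_f|\le18$.

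Every row of $F$ is the uniform distribution on a set. The \emph{gadget} of a variable $v$ consists of the rows
\[
A_v^0=\{p_v,v^0\},\qquad A_v^1=\{p_v,v^1\},\qquad A_v=\{p_v,q_v,v^0,v^1\}\cup X_v,
\]
where $A_v$ is listed twice to make $F$ square. The gadget of a clause $f$ consists of the rows
\begin{align*}
C_f^1&=N_f\cup\{x_f,y_f\},& C_f^2&=N_f\cup\{x_f,z_f\},\\
C_f^3&=N_f\cup\{y_f,w_f\},& C_f^4&=N_f\cup\{z_f,w_f\}.
\end{align*}
All of these sets have at most $20$ elements, and $|A_v|=9$. We identify rows with columns by any bijection.

\begin{proof}[Proof of Theorem \ref{thm:nmf}(a)]
Fix a satisfying assignment. For a variable $v$ with value $t$, choose the three sets $A_v^0$, $A_v^1$ and $H_v^t$. Then $A_v=H_v^t\sqcup A_v^{1-t}$. For a clause $f$, let $H$ be the chosen set $H_v^t$ of a variable that satisfies $f$, and choose the three sets
\[
Y=(N_f\setminus H)\cup\{y_f\},\qquad Z=(N_f\setminus H)\cup\{z_f\},\qquad W=(H\setminus\{x_f\})\cup\{w_f\}.
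\]
Since $x_f\in H\subseteq N_f\cup\{x_f\}$, we have
\[
C_f^1=H\sqcup Y,\qquad C_f^2=H\sqcup Z,\qquad C_f^3=Y\sqcup W,\qquad C_f^4=Z\sqcup W.
\]
So every row of $F$ is a mixture of uniform distributions on the $r$ chosen sets, with weights that are ratios of set sizes. This gives $F_1$ and $F_2$, and shows that $\rank F\le r$.

Now take the rows $A_v^0,A_v^1,A_v$ for all $v$, followed by $C_f^1,C_f^2,C_f^3$ for all $f$. Take the columns $v^0,v^1,q_v$, followed by $y_f,z_f,w_f$, in the same order. This $r\times r$ submatrix is lower triangular with positive diagonal, so $\rank F=r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nmf}(b)]
Regard the $r'$ vectors as the vertex weights of hyperedges, and let $\kappa=1/80$. Call a gadget \emph{intact} if all of its rows are within $\kappa^2=1/6400$ of the convex hull. Lemma~\ref{lem:cover} applies to every row of an intact gadget.

A hyperedge \emph{belongs to} a variable $v$ if it fits $A_v$ and its core meets $\{p_v,q_v,v^0,v^1\}$. It belongs to a clause $f$ if it fits one of the sets $C_f^i$ and its core meets $\{y_f,z_f,w_f\}$. The set $A_v$ contains none of these distinguished columns of any other gadget, and $C_f^i$ contains none of those of any other clause. So no hyperedge belongs to two gadgets. Call a gadget \emph{tight} if it is intact and exactly three hyperedges belong to it.

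\emph{Variables.} Let $v$ be intact. By Lemma~\ref{lem:cover}(ii), there are hyperedges $e_0,e_1,e_*$ that fit $A_v^0,A_v^1,A_v$ and whose cores contain $v^0,v^1,q_v$, respectively. They are distinct, and they belong to $v$.

Suppose that $v$ is tight. We claim that the core of $e_*$ contains $v^0$ or $v^1$. Every hyperedge that fits $A_v^t$ belongs to $v$, so $e_t$ is the only one. By Lemma~\ref{lem:cover}(i), $\gamma_{e_t}$ is within $2\kappa$ of $u_{A_v^t}$. Consider the linear functional
\[
\psi(\gamma)=\gamma(v^0)+\gamma(v^1)-\gamma(p_v),
\]
which satisfies $|\psi(\gamma)-\psi(\gamma')|\le2\|\gamma-\gamma'\|_{\TV}$. It vanishes at $u_{A_v^t}$, so $\psi(\gamma_{e_t})\le4\kappa$. If the claim fails, then every other hyperedge that fits $A_v$ has neither $v^0$ nor $v^1$ in its core, and so has $\psi<2\kappa$. Lemma~\ref{lem:cover}(i) for $A_v$ then gives
\[
\tfrac19=\psi(u_{A_v})\le4\kappa+4\kappa=\tfrac1{10},
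\]
a contradiction. We assign to each tight variable $v$ a value $t$ such that $v^t$ is in the core of its hyperedge $e_*$. The other variables get arbitrary values.

\emph{Clauses.} Let $f$ be intact. There are hyperedges $e_y,e_z,e_w$ that fit $C_f^1,C_f^2,C_f^3$ and whose cores contain $y_f,z_f,w_f$, respectively. They are distinct, and they belong to $f$.

Suppose that $f$ is tight. Of these three hyperedges, only $e_w$ has $w_f$ in its core. By Lemma~\ref{lem:cover}(ii) it must also fit $C_f^4$, so its core does not contain $y_f$. Then only $e_y$ has $y_f$ in its core. It must therefore also fit $C_f^3$, so its core does not contain $x_f$.

Choose a hyperedge $e(f)$ that fits $C_f^1$ and has $x_f$ in its core. If $y_f$ were in this core, then $e(f)$ would belong to $f$ and equal $e_y$, which is impossible. So the core of $e(f)$ lies in $N_f\cup\{x_f\}$, and $e(f)$ belongs to no clause. If $e(f)$ belongs to a tight variable $v$, then it is the hyperedge $e_*$ of $v$, because its core contains $x_f$. In that case $v^t\in N_f$ for the assigned value $t$, and so $f$ is satisfied.

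\emph{Counting.} Let $\xi=r'-r+4b$. There are $r/3$ gadgets, and at most $b$ are not intact. Suppose that $g$ gadgets are intact but not tight. Every intact gadget has at least three hyperedges, so $r'\ge r-3b+g$. Hence at most $g+b\le\xi$ gadgets are not tight. Call a hyperedge \emph{free} if it belongs to no tight gadget. There are at most $r'-(r-3\xi)\le4\xi$ free hyperedges.

If a clause $f$ is violated, then either $f$ is not tight or $e(f)$ is free. One hyperedge equals $e(f)$ for at most $20$ clauses $f$, since its core then has at most $20$ elements and contains each such $x_f$. So at most $\xi+80\xi$ clauses are violated.
\end{proof}

\section{Proof of Theorem \ref{thm:desing}}

We need two families of embeddable matrices.

\begin{lem}
\label{lem:nearE}
Let $0<\eta\le1/8$, $E=(1-\eta)I+\eta J_n$ and $\rho=\eta/(2n)$. If a real matrix $G$ satisfies $G\one=\one$ and $\|G-I\|\le\rho$, then $EG$ and $GE$ are embeddable.
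\end{lem}

\begin{proof}
Let $X$ be $EG$ or $GE$. Then $\|X-E\|\le\rho$, and both $\|I-X\|$ and $\|I-E\|$ are at most $1/2$. The series $\log X=-\sum_{j\ge1}(I-X)^j/j$ has row sums $0$, and
\[
\|\log X-\log E\|\le\sum_{j\ge1}2^{-(j-1)}\rho=\eta/n.
\]
The off-diagonal entries of $\log E=-\log(1-\eta)(J_n-I)$ are at least $\eta/n$. Hence $\log X$ is a rate matrix.
\end{proof}

\begin{lem}
\label{lem:nearJ}
Let $Y$ be a real $m\times m$ matrix with zero row and column sums. If $\det(J_m+Y)>0$ and $\|Y\|_2\le e^{-2\pi m}$, then $J_m+Y$ is embeddable.
\end{lem}

\begin{proof}
The matrix $J_m+Y$ fixes $\one$, and acts on $\one^\perp$ as $Y$, with positive determinant. Let $h_1,\dots,h_{m-1}$ be the orthonormal basis of $\one^\perp$ in which $h_i$ is proportional to $\mathbf e_1+\dots+\mathbf e_i-i\,\mathbf e_{i+1}$. By the singular value decomposition, on $\one^\perp$ we have
\[
Y=(e^{-\pi m}O_1)\,\Sigma\,(e^{-\pi m}O_2),
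\]
where $O_1,O_2$ are orthogonal and $\Sigma h_i=\sigma_ih_i$ with $0<\sigma_1\le\dots\le\sigma_{m-1}\le1$. The determinants of $O_1$ and $O_2$ agree. After changing the signs of one pair of singular vectors if necessary, both are $1$. We show that each of the three factors, extended so as to fix $\one$, is the exponential of a rate matrix.

Write $O_i=e^{\Xi}$, with $\Xi$ antisymmetric, $\|\Xi\|_2\le\pi$ and $\Xi\one=0$. Then $\Xi+\pi m(J_m-I)$ is a rate matrix, and its exponential acts on $\one^\perp$ as $e^{-\pi m}O_i$.

For $1\le l<m$, let $Q_l$ be the rate matrix $(J_{l+1}-I_{l+1})\oplus0$. Then $Q_lh_i=-h_i$ for $i\le l$, and $Q_lh_i=0$ for $i>l$. With $\sigma_m=1$, the exponential of the rate matrix $\sum_l\log(\sigma_{l+1}/\sigma_l)\,Q_l$ acts on $\one^\perp$ as $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:desing}]
Let $\rho=\eta/(2n)$, and note that $D^2=D$.

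\emph{Step 1: making the pours invertible.} The matrices $P_1D$ and $DP_2$ have the same rank as $D$. So $P_1D$ has the same kernel as $D$, and $DP_2$ has the same range. Hence the linear systems
\[
L_1P_1D=D,\qquad DP_2L_2=D
\]
have solutions $L_1,L_2$. Their coefficients are rationals of length polynomial in $\ell$. By Cramer's rule we may take $\|L_1\|,\|L_2\|\le\Lambda$, where $\log\Lambda\ge0$ is a fixed polynomial in $\ell$. The first system gives $L_1\one=\one$.

Let $\tau=\rho/(16\ell\Lambda)$. Form $M_i$ from $P_i$ by multiplying the parameter of every pour by $1-\tau$. Then $M_i$ is a product of at most $\ell$ Poisson matrices, so it is embeddable, and
\[
\|M_i-P_i\|\le2\ell\tau,\qquad \|M_i^{-1}\|\le\Gamma:=(2/\tau)^\ell.
\]
Define $G_1=I+(M_1-P_1)DL_1$ and $G_2=I+L_2D(M_2-P_2)$. These matrices fix $\one$, and they satisfy $\|G_i-I\|\le\rho/8$ and $\|G_i^{-1}-I\|\le\rho/4$. Moreover, $G_1P_1D=M_1D$ and $DP_2G_2=DM_2$. Therefore
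\begin{equation}
\label{eq:conj}
G_1PG_2=M_1DM_2.
\end{equation}

\emph{Step 2: block elimination.} Let $X=M_1^{-1}G_1P'G_2M_2^{-1}$ and $\zeta=\|X-D\|$. Then $X\one=\one$ and $\det X>0$. By \eqref{eq:conj}, $\zeta\le4\Gamma^2\|P'-P\|$. Since $\log\Gamma$ is bounded by a polynomial in $\ell$, we can choose the polynomial $p$ so that
\begin{equation}
\label{eq:zeta}
4\Gamma\zeta\le\rho/4\qquad\text{and}\qquad 8\sqrt n\,\zeta\le e^{-2\pi n}.
\end{equation}
Let $\bar D=I-D$, and define
\[
W_1=I+(X-D)D,\qquad X'=W_1^{-1}X,\qquad W_2=I+DX'\bar D,\qquad Y=\bar DX'\bar D.
\]
Here $\|W_1-I\|\le\zeta\le1/2$, so $W_1$ is invertible. Since $W_1D=XD$, we have $X'D=D$. Since $YD=0$, it follows that $(D+Y)W_2=D+X'\bar D=X'$. Thus
\[
X=W_1(D+Y)W_2.
\]
From $X'\bar D=W_1^{-1}(X-D)\bar D$ and $\|\bar D\|\le2$, we get $\|W_2-I\|\le4\zeta$ and $\|Y\|\le8\zeta$. Both $W_1$ and $W_2$ fix $\one$ and have positive determinant. In particular, $\det(D+Y)>0$.

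The matrix $Y$ is supported on the $J_m$ block of $D$, where it has zero row and column sums. Also $\|Y\|_2\le\sqrt n\,\|Y\|\le e^{-2\pi m}$ by \eqref{eq:zeta}. So $D+Y$ is embeddable by Lemma~\ref{lem:nearJ}.

\emph{Step 3: absorbing the errors.} We now have
\[
EP'E=\Big[E\,G_1^{-1}\big(M_1W_1M_1^{-1}\big)\Big]\;M_1\,(D+Y)\,M_2\;\Big[\big(M_2^{-1}W_2M_2\big)G_2^{-1}E\Big].
\]
By \eqref{eq:zeta}, the matrices $M_1W_1M_1^{-1}$ and $M_2^{-1}W_2M_2$ are within $\rho/4$ of $I$, as are $G_1^{-1}$ and $G_2^{-1}$. All four fix $\one$. So both factors in square brackets are embeddable by Lemma~\ref{lem:nearE}, and $EP'E$ is a product of five embeddable matrices.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We use two published results.
\begin{itemize}
\item \emph{The PCP theorem, in the form given by Feige} \cite[Section~2.1]{feige}. There is a constant $\beta>0$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.
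\item \emph{Ramanujan graphs} \cite{lps}. Fix a prime $p_0\equiv1\pmod4$. For every sufficiently large prime $q\equiv1\pmod4$, one can construct in time polynomial in $q$ a connected $(p_0+1)$-regular graph of girth at least $2\log_{p_0}q$, whose eigenvalues other than $\pm(p_0+1)$ have absolute value at most $2\sqrt{p_0}$. With $k=q(q^2-1)/2$, the graph is either non-bipartite with $k$ vertices, or bipartite with $k$ vertices on each side.
\end{itemize}

\begin{lem}
\label{lem:barriers}
The following barriers can be constructed in time polynomial in $k$.
\begin{enumerate}
\item[(i)] For fixed $d=p_0+1$ as above and every sufficiently large $a$, a $(k,d,s)$-barrier with $a\le k\le10a$ and $s\le2k/\sqrt d+1$.
\item[(ii)] For every prime $q$, a $(q^2+q+1,\,q+1,\,s)$-barrier with $s\le3q^{3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A$ be a $k\times k$ zero-one matrix with all row and column sums $d$, with no $2\times2$ submatrix of ones, and with second singular value at most $\lambda<d$. Let $s=\lfloor\lambda k/d\rfloor+1$. For any sets $S,S'$ of size $s$,
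\[
\one_S^TA\one_{S'}\ge ds^2/k-\lambda s>0.
\]
So $A/d$ is a $(k,d,s)$-barrier.

For (i), let $A$ be the adjacency matrix of a Ramanujan graph, or its biadjacency matrix in the bipartite case. Its girth exceeds $4$ for large $q$. A prime $q\equiv1\pmod4$ with $a\le q(q^2-1)/2\le10a$ exists for large $a$, by the prime number theorem for arithmetic progressions. For (ii), let $A$ be the incidence matrix of the projective plane over $\mathbb F_q$. Then $AA^T=qI+\one\one^T$, so $\lambda=\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varphi$ be a 3CNF-5 formula with $\mu$ clauses. By taking disjoint copies, we may assume that $\mu$ is large. Let $F$, $a$ and $r$ be as in Theorem~\ref{thm:nmf}. Since $\varphi$ has $3\mu/5$ variables, $a=32\mu/5$.

\emph{Construction.} Take a barrier $B$ from Lemma~\ref{lem:barriers}(i). Then $k\le64\mu$ and $n=2k+r+1\le135\mu$. We fix the constant $d$ so large that $s\le\beta\mu/1000$ for all large $\mu$. Set
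\[
\epsilon=\min\Big\{\frac1{16d^2},\frac1{6400(4d+1)}\Big\},\qquad \eta=\frac\epsilon8,\qquad P^\circ=B\oplus F\oplus J_{k+r+1-a}.
\]
We perturb $P^\circ$ in three steps.

First, the determinant of $(1-x)B+xI$ is a nonzero polynomial in $x$ of degree at most $k$. Choose $x\in\{\eta,\eta/2,\dots,\eta/(k+1)\}$ at which it does not vanish, and call the resulting matrix $\tilde B$. Let $\tilde P=\tilde B\oplus F\oplus J_{k+r+1-a}$.

If $\varphi$ is satisfiable, the proof of Theorem~\ref{thm:reduction}(a) turns $\tilde B$ and the factors in Theorem~\ref{thm:nmf}(a) into a list of $O(n^2)$ rational pours. The length of this list in bits is at most a fixed polynomial $\ell=\ell(n)\ge n$, which does not depend on the satisfying assignment. Let $\delta=\min\{\eta,2^{-\lceil p(\ell)\rceil-1}\}$, with $p$ from Theorem~\ref{thm:desing}.

Second, choose $x\in\{\delta,\delta/2,\dots,\delta/(n+1)\}$ for which $(1-x)\tilde P+xI$ is nonsingular. If its determinant is negative, exchange two of its rows in the third block. Call the result $P'$. The rows of $\tilde P$ in the third block are equal, so in either case $\|P'-\tilde P\|\le2\delta$ and $\det P'>0$.

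Third, output $P=EP'E$, where $E=(1-\eta)I+\eta J_n$. This matrix is computed from $\varphi$ in polynomial time. It has positive rational entries and positive determinant. Each of its rows is within $4\eta=\epsilon/2$ of the corresponding row of $P^\circ$.

\emph{Satisfiable formulas.} By Theorems~\ref{thm:nmf}(a) and~\ref{thm:reduction}(a), $\tilde P=P_1DP_2$ and
\[
\rank\tilde P=k+r+1=\rank D.
\]
Theorem~\ref{thm:desing} shows that $P$ is embeddable.

\emph{Formulas far from satisfiable.} Suppose that every assignment violates at least $\beta\mu$ clauses. Suppose also that $\dist(P,M)<c$ for a limit-embeddable $M$ with $m\le cn$ hidden states. By Markov's inequality, the number $b$ of states $i\le n$ with $\|M(i,\cdot)-P(i,\cdot)\|_{\TV}\ge\epsilon/2$ is at most $2cn/\epsilon$. All other states $i\le n$ satisfy $\|M(i,\cdot)-P^\circ(i,\cdot)\|_{\TV}<\epsilon$.

Theorem~\ref{thm:reduction}(b) gives $r'\le r+2s+1+m+b$ probability vectors whose convex hull is within $1/6400$ of all but at most $b$ rows of $F$. By Theorem~\ref{thm:nmf}(b), some assignment violates at most
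\[
81(2s+1+m+5b)\le\frac{243}{1000}\,\beta\mu+81\cdot135\Big(1+\frac{10}\epsilon\Big)c\mu
\]
clauses. For a sufficiently small constant $c$ this is less than $\beta\mu$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:np}}

\begin{proof}
Hardness follows from Theorem~\ref{thm:main}. For membership in NP, the certificate is a list of Poisson matrices with rational parameters. The verifier accepts if their product $M$ satisfies $\dist(P,M)<1/K$. Such a product is embeddable, so no negative instance is accepted.

Now let $P$ be embeddable. Then $\det P$ is a positive rational whose denominator divides the product of the denominators of the entries. So $\Theta=\log(1/\det P)$ is at most the length of the input. Lemma~\ref{lem:chatter}, with $L=\lceil16K(\Theta+1)^2\rceil$, gives a product of at most $Ln^2$ Poisson matrices within $1/(2K)$ of $P$ in norm. Rounding each parameter down to a multiple of $1/(8KLn^2)$ changes the product by at most $1/(4K)$. The result is an accepted certificate of polynomial length.
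\end{proof}

\section{Proof of Theorem \ref{thm:etr}}

\begin{proof}
Shitov \cite{shitov} proved that it is $\exists\mathbb R$-complete to decide, given a nonnegative rational matrix $F_0$ and an integer $r_0$, whether $F_0$ is a sum of at most $r_0$ nonnegative real matrices of rank one. The answer is unchanged if we delete zero rows, rescale rows, repeat rows, or add zero columns. So we may assume that $F_0$ is an $a_0\times a_0$ stochastic matrix and that $1\le r_0\le a_0$.

Choose a prime $q$ with $400a_0^2\le q\le800a_0^2$. Let $B$ be the barrier from Lemma~\ref{lem:barriers}(ii), with $k=q^2+q+1$, and let $g=\lfloor k/a_0\rfloor$. Then
\[
g\ge\frac{q^2}{2a_0}\ge10q^{3/2}>2s+1.
\]
Let $F$ be the block-diagonal sum of $g$ copies of $F_0$, and let $r=gr_0$. In a decomposition of $F$ into nonnegative rank-one terms, every term is supported in a single block. So $\rank_+F=g\rank_+F_0$. The size of $F$ is $ga_0\le k$, and we output the matrix $P$ in \eqref{eq:P}.

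If $\rank_+F_0\le r_0$, then $P$ is a product of pours by Theorem~\ref{thm:reduction}(a), and so it is limit-embeddable.

Conversely, suppose that $P$ is limit-embeddable. Apply Theorem~\ref{thm:reduction}(b) with $M=P$ and $m=b=0$, and let $\epsilon\to0$. By compactness, the rows of $F$ lie in the convex hull of $r+2s+1$ probability vectors. Hence
\[
g\rank_+F_0\le gr_0+2s+1<g(r_0+1),
\]
and so $\rank_+F_0\le r_0$.
\end{proof}

\end{document}
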